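# Checking Whether a Minimal Sufficient Explanation Survives Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal sufficient explanation (MSX) names a few reward types that account for an agent's preference between two actions. We ask whether the preference survives when the omitted types are scaled down and the agent is retrained to optimality, and how hard this is to check in a known finite MDP. If one set of types must explain all decisions of a policy, the usual MSX inequality is an exact test. For a single decision it is not. With $r$ omitted types and normalized rewards, the worst-case margin can be computed to within $\tau$ in time $(44/\sqrt{\tau})^r$ times a polynomial in the input size. Our main result is that, under the Strong Exponential Time Hypothesis, the exponent $r/2$ is optimal for every fixed $r$. This holds even in deterministic acyclic MDPs where each omitted type contributes exactly zero to the preference. With stochastic transitions, exact checking is coNP-complete for a single omitted type.

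## 1 Introduction

Reward decomposition lets a reinforcement learning (RL) agent give reasons for its choices. A delivery robot may report that it turned left because the gain in punctuality outweighs the cost in fuel, and say nothing about tips. Its designer will naturally conclude that the robot would still turn left if tips counted for less. However, the reported values assume that the robot's later behavior stays fixed, and a robot trained on smaller tips would change that behavior.

Juozapaitis et al. [9], building on Khan et al. [10], defined the *minimal sufficient explanation* (MSX) for decomposed rewards. Lin et al. [13] extended it to nonlinear combinations of features. In these works, sufficiency is an inequality among the predictions of the current agent. We ask what it costs to check that an MSX remains sufficient for the retrained agent.

The direct approach is to solve the MDP under many weightings of the $r$ omitted types. By convexity, about $\tau^{-r/2}$ well-chosen weightings resolve a margin of $\tau$. One might hope that dynamic programming on a known model avoids this search. We show that it cannot, under the Strong Exponential Time Hypothesis (SETH). For each fixed $r$, no algorithm improves the exponent, whatever polynomial in the size of the model it is allowed. Under the nondeterministic form of SETH, no additional certificate improves it either. The proof builds a deterministic MDP whose optimal trajectory reads out the digits of a reward weight with almost no loss of precision.

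We also find a sharp contrast between explaining a policy and explaining one of its decisions. For a whole policy, the MSX inequality already accounts for retraining, and when the optimal policy is unique a smallest explanation can be approximated within a logarithmic factor. For one decision in a stochastic MDP, it is NP-hard to tell whether one reward type suffices or all but at most two are needed.

## 2 Sufficiency under Retraining

We consider a finite MDP with states $S$, actions $A$, transition function $T$, discount $\gamma\in(0,1)$, and rewards $R_c(s,a)$ of types $c\in C$. All data are rational, and $N$ denotes the bit length of an algorithm's input. Policies are deterministic and stationary. In our constructions an episode ends in an absorbing state $\bot$ with zero reward, which is ignored when we call an MDP acyclic. A state that needs fewer than $|A|$ actions repeats one of them.

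Let $\vec Q^\pi(s,a)\in\mathbb R^C$ be the decomposed Q-function of $\pi$. For weights $w\in\mathbb R^C$, the reward $R_w=\sum_c w_cR_c$ has optimal Q-function
$$Q^*_w(s,a)=\max_\pi\; w\cdot\vec Q^\pi(s,a).$$
The original task has all weights equal to one. The MDP is *normalized* if $\sum_c|R_c(s,a)|\le 1-\gamma$ for all $(s,a)$, so that $\|\vec Q^\pi(s,a)\|_1\le1$.

**The MSX.** Let $\pi$ be optimal for the original task, and suppose $a_1$ is preferred to $a_2$ in $s$. The *reward difference explanation* (RDX) is $\Delta=\vec Q^\pi(s,a_1)-\vec Q^\pi(s,a_2)$. Its entries are called *reasons*, and the *disadvantage* is $d=\sum_c\max(-\Delta_c,0)$. The set $\mathrm{MSX}^+$ is a smallest set of reasons whose sum exceeds $d$. The set $\mathrm{MSX}^-$ is a smallest set of negative reasons that outweighs $\mathrm{MSX}^+$ once its weakest member is removed [9].

For $M\subseteq C$, let $W_M$ be the set of $w\in[0,1]^C$ with $w_c=1$ for all $c\in M$. The *slack* of $M$ is
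$$\sigma_M=\min_{w\in W_M}w\cdot\Delta=\sum_{c\in M}\max(\Delta_c,0)-d. \tag{1}$$
Thus $\mathrm{MSX}^+$ is a smallest set with positive slack. It guarantees the preference however far the other types are scaled down, provided that $\pi$ is frozen. This is the notion of a sufficient reason [16], applied to the reward weights.

**Robust Explanations.** Unfreezing the policy gives the *margin*
$$\mu_M=\min_{w\in W_M}\big[Q^*_w(s,a_1)-Q^*_w(s,a_2)\big].$$
We call $M$ *robust* if $\mu_M>0$, and write $r=|C\setminus M|$ for the number of omitted types.

An MSX need not be robust. Take the types (goal, fuel, gold), and let each action be followed by a choice between two routes with these discounted returns.

| | Short route | Long route |
|---|---|---|
| $a_1$ | $(4,0,0)$ | $(4,-10,20)$ |
| $a_2$ | $(0,0,10)$ | $(0,-8,20)$ |

The long routes are optimal, so $\Delta=(4,-2,0)$ and the MSX is $(\{\text{goal}\},\{\text{fuel}\})$. Gold appears irrelevant, and deleting it does preserve the preference. Yet when gold is halved, $a_1$ is worth 4 and $a_2$ is worth 5.

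The problem CHECK is as follows. Given a normalized MDP, a decision $(s,a_1,a_2)$, a set $M$, and $\tau\in(0,1]$, distinguish $\mu_M\ge\tau$ from $\mu_M\le-\tau$.

## 3 Checking Explanations

**All Decisions at Once.** Fix $M$ and an optimal policy $\pi$. Write $\sigma(s,a)$ and $\mu(s,a)$ for the slack and margin of the decision $(s,\pi(s),a)$. Let $J$ be the unique solution of
$$J(s,a)=\sigma(s,a)+\gamma\sum_{s'}T(s,a,s')\min_bJ(s',b). \tag{2}$$

**Theorem 1.** *We have $\mu\ge J$. Moreover, $\sigma(s,a)>0$ for all $s$ and all $a\ne\pi(s)$ if and only if $\mu(s,a)>0$ for all such pairs. In that case $\mu=\sigma$.*

*Proof.* Fix $w\in W_M$, and put $V(s)=w\cdot\vec Q^\pi(s,\pi(s))$ and $J_w(s,a)=V(s)-Q^*_w(s,a)$. Subtracting the Bellman equations shows that $J_w$ solves (2) with $\sigma(s,a)$ replaced by $V(s)-w\cdot\vec Q^\pi(s,a)$. This quantity is at least $\sigma(s,a)$, so $J_w\ge J$ by monotonicity. Since $Q^*_w(s,\pi(s))\ge V(s)$, we obtain $\mu\ge J$.

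If $\sigma\ge0$ everywhere, then $\pi$ is greedy for its own Q-function under every $w\in W_M$. If $\mu\ge0$ everywhere, then $\pi$ is greedy for every such $Q_w^*$. In either case $\pi$ is optimal throughout $W_M$. Hence $Q^*_w=w\cdot\vec Q^\pi$ there, and $\mu=\sigma$. ∎

The equivalence is a form of Ng and Russell's description of the rewards that make a policy optimal [15]. The inequality $\mu\ge J$ gives a sound but incomplete test for a single decision.

If the optimal policy is unique, then by (1), finding a smallest set that is robust for all decisions is a feasible 0/1 covering program with at most $|S||A|$ constraints. Clearing denominators makes the constraints non-strict. Covering programs with nonnegative data and $m$ constraints have a polynomial-time $O(\log m)$-approximation [11], so this set can be approximated within $O(\log(|S||A|))$.

**A Single Decision.** Let $r\ge1$. For $\lambda\in\mathbb R^r$, give the omitted types the weights $\lambda$ and the other types weight one. Let $f_i(\lambda)$ be the resulting optimal value of $(s,a_i)$. This function is convex, and in a normalized MDP its subgradients have $\ell_1$ norm at most one.

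By the linear programming formulation of MDPs, $f_i(\lambda)$ is the minimum of $R_w(s,a_i)+\gamma\sum_{s'}T(s,a_i,s')V(s')$ over all $V$ satisfying
$$V(x)\ge R_w(x,a)+\gamma\sum_{x'}T(x,a,x')V(x')\qquad\text{for all }x,a. \tag{3}$$
The objective and constraints are jointly linear in $(\lambda,V)$. Algorithm 1 uses this to replace $f_2$ by tangent planes. The planes are placed as in the classical approximation of convex bodies [1; 5].

> **Algorithm 1** Estimating the margin.
>
> $\ell\leftarrow\lceil\tau^{-1/2}\rceil$
>
> **for all** $y\in\ell^{-1}\mathbb Z^r$ with $\|y\|_1\le3r$ **do**
>
> - $z\leftarrow\arg\min_{z\in\mathbb R^r} f_2(z)+\|z-y\|_2^2/(2r)$
> - $p\leftarrow(y-z)/r$
> - $m_y\leftarrow\min_{\lambda\in[0,1]^r}\big[f_1(\lambda)-f_2(z)-p\cdot(\lambda-z)\big]$
>
> **return** $\min_y m_y$

**Theorem 2.** *In a normalized MDP, Algorithm 1 returns a number in $[\mu_M,\mu_M+\tau]$ in time $(44/\sqrt\tau)^r\,\mathrm{poly}(N)$. In particular, it solves CHECK.*

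*Proof.* By (3), each iteration solves one convex quadratic program and one linear program. Both can be solved exactly in polynomial time [12]. The number of iterations is at most
$$2^r\binom{3r\ell+r}{r}\le(8e\ell)^r\le(44/\sqrt\tau)^r.$$
Optimality of $z$ makes $p$ a subgradient of $f_2$ at $z$, so every $m_y$ is at least $\mu_M$.

Let $\lambda^*$ attain $\mu_M$, let $q$ be a subgradient of $f_2$ at $\lambda^*$, and put $y^*=\lambda^*+rq$. Since $\|y^*\|_1\le2r$, the loop visits some $y$ with $\|y-y^*\|_\infty\le1/(2\ell)$. For this $y$ we have $y^*-y=(\lambda^*-z)+r(q-p)$. Using $u\cdot v\le\|u+v\|_2^2/4$, we get
$$m_y-\mu_M\le f_2(\lambda^*)-f_2(z)-p\cdot(\lambda^*-z)\le(q-p)\cdot(\lambda^*-z)\le\frac{\|y^*-y\|_2^2}{4r}\le\tau.\qquad∎$$

## 4 The Exponent Is Optimal

SETH [8] implies that, for every $\alpha>0$, satisfiability of CNF formulas with $n$ variables and $m$ clauses cannot be decided in time $2^{(1-\alpha)n}\mathrm{poly}(n,m)$. Its nondeterministic form NSETH [2] implies that unsatisfiability has no certificates verifiable in that time.

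Call an instance *clean* if every optimal policy gives the same RDX, with one positive reason, one negative reason, and all other reasons zero, and if $M=\mathrm{MSX}^+\cup\mathrm{MSX}^-$. In a clean instance the MSX displays every nonzero reason.

**Theorem 3.** *Fix $r\ge1$, a rational $\gamma\in(0,1)$, and constants $0<\epsilon<r/2$ and $D\ge1$. Suppose CHECK can be solved in time*
$$O\big(\tau^{-(r/2-\epsilon)}N^D\big)$$
*on clean instances with $r$ omitted types in deterministic acyclic MDPs with discount $\gamma$. Then CNF satisfiability can be decided in time $2^{(1-\epsilon/r)n}\mathrm{poly}(n,m)$, and SETH fails.*

*Likewise, NSETH fails if, on these instances, a verifier with this running time accepts some certificate when $\mu_M\ge\tau$ and no certificate when $\mu_M\le-\tau$.*

In the hard instances, the number of actions grows with the formula, the episode length depends only on $r,\epsilon,D$, and $\tau$ is inverse polynomial in $N$. The proof uses two lemmas.

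**Hiding a Comparison behind an MSX.** Consider an MDP with types $\mathrm{pro},1,\dots,r$ and two marked states $t_1,t_2$. Let $F_i(\lambda)$ be the optimal value of $t_i$ under the weights $(1,\lambda)$. Let $\Lambda$ bound $|F_1|$ and $|F_2|$ on $[0,1]^r$, and let $0<\delta\le\Lambda$.

**Lemma 1.** *We can add a type $\mathrm{con}$ and three states, each with two deterministic actions and rewards of $\ell_1$ norm at most $21\Lambda$, to obtain a clean instance with MSX $(\{\mathrm{pro}\},\{\mathrm{con}\})$. No cycles are added, and $g=f_1-f_2$ satisfies:*

1. *$g(\lambda)\ge\gamma^2\delta$ at every $\lambda\in\mathbb R^r$ where $F_1-F_2\ge\delta$;*
2. *$g=\gamma^2(F_1-F_2)$ on $[0,\frac12]^r$.*

*The sets $\{\mathrm{pro}\}$ and $\{\mathrm{pro},\mathrm{con}\}$ have the same margin.*

*Proof.* Add states $s,s_1,s_2$, where action $a_i$ leads from $s$ to $s_i$. Action $a_1$ pays $\Lambda$ of type pro and $-\Lambda$ of type con, and $a_2$ pays nothing. In $s_i$ the agent either moves to $t_i$ with no reward or quits. Quitting pays $12\Lambda/r$ of each type $1,\dots,r$. It also pays $-8\Lambda$ of type pro in $s_1$, and $-9\Lambda$ in $s_2$.

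Let $\bar\lambda$ be the mean of the entries of $\lambda$, and put $E=(12\bar\lambda-9)\Lambda$. Then
$$g=\gamma\big[\max(E+\Lambda,\gamma F_1)-\max(E,\gamma F_2)\big].$$
This gives property 1. On $[0,\frac12]^r$ we have $E+\Lambda\le-2\Lambda$, which gives property 2.

At the original weights $E=3\Lambda$, so quitting is strictly optimal in both $s_1$ and $s_2$. The reasons are therefore $(1+\gamma)\Lambda$ for pro, $-\Lambda$ for con, and zero otherwise. Finally, lowering the weight of con only helps $a_1$. ∎

**Reading the Digits of a Weight.** Fix integers $k\ge1$ and $K\ge2$. Put
$$[K]=\{0,\dots,K-1\},\qquad U=kK,\qquad B=28U,\qquad h_i=B^{-i}.$$
Encode a word $x\in[K]^k$ as $\lambda_x=\sum_{i=1}^kx_ih_i\in[0,\frac12]$. A *full path* in a layered graph runs from the source to the last layer.

**Lemma 2.** *There is an explicit layered graph with $2\cdot3^k-1$ layers of edges and at most $U+1$ vertices per layer. Outside the last layer, out-degrees lie between $1$ and $K$. Edge costs are affine in a scalar $\lambda$, with coefficients in $[-1,1]$ and common denominator $2\cdot3^kB^{2k}$. The graph has the following properties.*

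1. *The edges in $k$ designated layers carry labels in $[K]$, so that each full path spells a word in $[K]^k$.*
2. *For every $x\in[K]^k$ there is a full path $P_x$ spelling $x$ such that, at $\lambda=\lambda_x$, every other full path costs at least $B^{-2k}/4$ more.*

The vertex within a layer serves as a register. To find a digit, the graph adds a guess to the register and later subtracts a second guess. Three recursive calls each charge a multiple of the register times the residual left by the earlier digits. The multiples are chosen so that the unwanted dependence on the old register contents cancels.

*Proof.* We define graphs $G_i[\beta]$ for $0\le i\le k$ and $|\beta|\le3h_{i+1}$. Every vertex layer is $\{0,\dots,U\}$, and edges that would leave this range are omitted.

The graph $G_0[\beta]$ has one layer of edges $u\to u$, with cost $-2\beta u\lambda$. For $i\ge1$, write $h=h_i$. Then $G_i[\beta]$ is the concatenation of five parts:

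1. $G_{i-1}[3\beta-\frac32h]$, with costs divided by 3;
2. edges $u\to u+j$ for $j\in[K]$, with label $j$ and cost $\frac12h^2j^2+2\beta uhj$;
3. $G_{i-1}[3h]$, with costs divided by 3;
4. edges $u\to u-j$ for $j\in[K]$, with label $j$ and cost $\frac12h^2j^2$;
5. $G_{i-1}[-\frac32h]$, with costs divided by 3.

Since $|\beta|\le h/2$, all three recursive parameters have absolute value at most $3h$, as required. We say that the edges in parts 2 and 4 have *level* $i$.

The final graph is $G_k[0]$ with source $0$. For each $i$ we designate the first layer of level $i$. The size and denominator bounds follow from the recursion. The coefficients lie in $[-1,1]$ because $2|\beta|u\le6U/B$ and $hj\le K/B$.

Fix $x$ and set $\lambda=\lambda_x$. Let $e_i=\sum_{l\le i}x_lh_l-\lambda$. Then $e_0=-\lambda$, $e_k=0$, and $|e_i|\le Kh_{i+1}$. Every admissible $\beta$ for $G_i$ and every vertex $u$ therefore satisfy
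$$|e_i|+2|\beta|u\le7Uh_{i+1}=h_i/4. \tag{4}$$
Call a path *faithful* if each of its edges of level $l$ has label $x_l$, for every $l\ge1$. Put $\Phi(P)=\lambda^2+\mathrm{cost}(P)$.

*Claim.* Let $P$ cross $G_i[\beta]$ starting from $u$. If $P$ is faithful, then it ends at $u$ and $\Phi(P)=e_i^2+2\beta ue_i$. Otherwise $\Phi(P)\ge e_i^2+2\beta ue_i+h_i^2/4$.

For $i=0$ every path is faithful, and the claim holds by definition. For $i\ge1$, write $e=e_{i-1}$ and $h=h_i$. Observe that $\Phi(P)$ is the average of $\Phi$ over the three recursive subpaths, evaluated with unscaled costs, plus the costs in parts 2 and 4.

Suppose first that some recursive subpath is not faithful. By induction, each of the three has
$$\Phi\ge-2\cdot3h\cdot U\cdot Kh\ge-6U^2h^2,$$
and an unfaithful one exceeds this bound by at least $B^2h^2/4$. Parts 2 and 4 together cost at least $-U^2h^2$. Hence
$$\Phi(P)\ge(B^2/12-7U^2)h^2\ge h^2.$$
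By (4), $e_i^2+2\beta ue_i\le h^2/16$, so the claim holds.

Now suppose all three subpaths are faithful, and let $j,j'$ be the labels used in parts 2 and 4. The subpaths start at $u$, $u+j$, and $u+j-j'$. Their average value of $\Phi$ is
$$e^2+\tfrac23e\Big[(3\beta-\tfrac32h)u+3h(u+j)-\tfrac32h(u+j-j')\Big]=e^2+2\beta ue+eh(j+j').$$
Adding the two remaining edge costs gives
$$\Phi(P)=\tfrac12(e+jh)^2+\tfrac12(e+j'h)^2+2\beta u(e+jh).$$
Put $p=j-x_i$ and $q=j'-x_i$, and recall that $e+x_ih=e_i$. Since $p$ and $q$ are integers, (4) gives
$$\Phi(P)-e_i^2-2\beta ue_i=\tfrac12h^2(p^2+q^2)+hp(e_i+2\beta u)+hqe_i\ \ge\ \tfrac14h^2(p^2+q^2).$$
The path is faithful exactly when $p=q=0$. In that case the left side vanishes and the path ends at $u$. This proves the claim.

By induction, a faithful path through $G_i[\beta]$ from $u$ exists whenever $u+iK\le U$. It is unique, since a path is determined by its start and its labels. Take $P_x$ to be the faithful path through $G_k[0]$ from $0$. ∎

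*Proof of Theorem 3.* Fix an integer $k\ge3D/\epsilon$. Constants below may depend on $r,k,\gamma$. Given a CNF formula, add fewer than $rk$ dummy variables so that $n=rkb$ for an integer $b\ge1$, and put $K=2^b$. An assignment then consists of $r$ words in $[K]^k$, with each digit encoding $b$ variables.

Chain $r$ copies of the graph from Lemma 2, merging the last layer of each into the source of the next. Copy $c$ uses the parameter $\lambda_c$. Call the result $H$, and let $\rho(P,\lambda)$ be the negated cost of a full path $P$. Every such path spells an assignment. For a clause $\Gamma$, let $n_\Gamma(P)$ be the number of its distinct literals that this assignment makes true. Put $\delta=B^{-2k}/8$.

We turn vertices into states and edges into actions. State $t_2$ leads into $H$, where a path has return $\rho(P,\lambda)$. State $t_1$ has one action for each clause $\Gamma$. That action leads into a separate copy of $H$, with total return
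$$\rho(P,\lambda)+\delta\,\big(1-2n_\Gamma(P)\big).$$
This is a sum of per-step rewards, because $n_\Gamma$ is a sum of functions of single labels. Constant terms are rewards of type pro, and coefficients of $\lambda_c$ are rewards of type $c$. We divide the rewards at depth $l$ below $t_i$ by $\gamma^l$, so that discounted returns equal the stated sums.

Suppose the formula is unsatisfiable, and fix any $\lambda$. A path maximizing $\rho$ spells an assignment that falsifies some clause. Choosing that clause and that path from $t_1$ shows that $F_1(\lambda)\ge F_2(\lambda)+\delta$.

Suppose instead that $(x^1,\dots,x^r)$ satisfies the formula, and take $\lambda_c=\lambda_{x^c}\le\frac12$. By Lemma 2, the concatenation $P$ of the paths $P_{x^c}$ maximizes $\rho$, and every other path falls short by at least $2\delta$. In each clause's copy, the added term is at most $-\delta$ for $P$ and at most $\delta$ for any other path. Hence $F_1(\lambda)\le F_2(\lambda)-\delta$.

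The episode length and all reward coefficients are bounded by constants. We may therefore apply Lemma 1 with constant $\Lambda$, and normalize by a constant factor. This gives a clean instance of CHECK with $\tau=\Theta(K^{-2k})$. Its margin is at least $\tau$ if the formula is unsatisfiable, and at most $-\tau$ otherwise.

The instance has $O(mK)$ states and $O(m+K)$ actions. Even with a dense transition table, its size and construction time are at most $K^3\mathrm{poly}(n,m)$. The assumed algorithm thus decides satisfiability in time
$$K^{rk-2k\epsilon+3D}\,\mathrm{poly}(n,m)\le K^{k(r-\epsilon)}\,\mathrm{poly}(n,m)=2^{(1-\epsilon/r)n}\,\mathrm{poly}(n,m).$$
The reduction is deterministic and sends unsatisfiable formulas to instances with $\mu_M\ge\tau$. The statement about verifiers follows in the same way. ∎

**Related Work.** Graphs with many parametric shortest paths were constructed by Carstensen [3] and by Mulmuley and Shah [14], and made planar by Gajjar and Radhakrishnan [7]. The recursion on three copies comes from this line of work. In the analysis of [7], $K^k$ paths come with a coefficient bound of $K^{O(k^2)}$. In our reduction that would give an exponent tending to zero as $k$ grows. Lemma 2 instead separates the paths by order $K^{-2k}$ for fixed $k$, which is what matches Theorem 2. Taking $K=2^k$ also gives $\nu$-vertex graphs with $\nu^{\Omega(\log\nu)}$ parametric shortest paths and $O(\log^2\nu)$-bit coefficients, compared with $O(\log^3\nu)$ bits in [14]. The idea of encoding a hard instance in small perturbations of a parametric counter appears in Disser and Skutella [4].

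## 5 Exact Checking

Random transitions allow one weight to encode polynomially many bits, at the price of an exponentially small margin.

**Theorem 4.** *Deciding whether $M$ is robust is coNP-complete. For every fixed rational $\gamma\in(0,1)$, hardness holds for clean instances with one omitted type, in acyclic two-action MDPs with transition probabilities in $\{0,\frac12,1\}$.*

*For every $r\ge1$, in MDPs of this kind with $r+2$ types, it is NP-hard to distinguish between the following cases:*

- *the single type in $\mathrm{MSX}^+$ is robust;*
- *every robust set contains all $r$ types that the MSX omits.*

**Computing with Value Differences.** A *program* is a list $\phi_1,\dots,\phi_L$ of functions of $\lambda\in\mathbb R$. Each is either a rational affine function, the negation of an earlier function, or the sum or maximum of two earlier functions. The next lemma adapts the representation of a ReLU network as a difference of convex functions [20].

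**Lemma 3.** *From a program we can construct in polynomial time an MDP of the kind in Theorem 4, with types $\mathrm{pro}$ and $1$, such that $F_1-F_2=(\gamma^2/2)^L\phi_L$ on $\mathbb R$.*

*Proof.* Put $\kappa=\gamma^2/2$. Say that a pair of states $(p,q)$ *carries* $f$ if the optimal value of $p$ minus that of $q$ equals $f(\lambda)$ for all $\lambda$. An affine function is carried by $(p,\bot)$, where $p$ pays that function and ends the episode.

Let $[p,q]$ denote a new state that moves to $p$ or $q$ by a fair coin. Let $\langle p,q\rangle$ denote a new state where the agent chooses between $p$ and $q$, and abbreviate $\langle p,p\rangle$ to $\langle p\rangle$. These states pay no reward. If $(p,q)$ carries $f$ and $(p',q')$ carries $f'$, then:

- $(q,p)$ carries $-f$;
- $\big(\langle[p,p']\rangle,\ \langle[q,q']\rangle\big)$ carries $\kappa(f+f')$;
- $\big(\langle[p,q'],[p',q]\rangle,\ \langle[q,q']\rangle\big)$ carries $\kappa\max(f,f')$.

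Adding the pair $(\bot,\bot)$ multiplies a carried function by $\kappa$. After step $l$ we can therefore maintain pairs carrying $\kappa^l\phi_i$ for all $i\le l$. This uses $O(L^2)$ states. ∎

*Proof of Theorem 4.* The set $M$ fails to be robust exactly when some policy $\pi'$ satisfies
$$\min_{w\in W_M}\big[Q_w^*(s,a_1)-w\cdot\vec Q^{\pi'}(s,a_2)\big]\le0.$$
Given $\pi'$, this is a linear program by (3). Hence the problem is in coNP.

For hardness, take a 3-CNF formula on $n$ variables. We iterate a tent map, as in [18]:
$$u_1=4\lambda-1,\qquad u_{i+1}=2|u_i|-1.$$
Give variable $i$ the value $u_i$ and its negation the value $-u_i$. Let $\psi(\lambda)$ be the minimum, over clauses, of the largest value of a literal in the clause. If $\psi(\lambda)>0$, then setting variable $i$ true exactly when $u_i>0$ satisfies the formula. So an unsatisfiable formula has $\psi\le0$ on all of $\mathbb R$.

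Conversely, let $\xi\in\{\pm1\}^n$ be a satisfying assignment. Set $u_{n+1}=0$ and work backwards by $u_i=\xi_i(1+u_{i+1})/2$. For $i\le n$, the number $u_i$ lies in $(-1,1)$, has sign $\xi_i$, and is an odd multiple of $2^{-(n+1-i)}$. Thus $\psi\ge2^{-n}$ at $\lambda^*=(1+u_1)/4\in(0,\frac12)$.

The function $2^{-n-1}-\psi$ has a program of polynomial length $L$. Apply Lemma 3, and then Lemma 1 with $\delta=\kappa^L2^{-n-1}$ and $\Lambda=1+\max_{x,a}\sum_c|R_c(x,a)|/(1-\gamma)$. If the formula is unsatisfiable, then $g>0$ on $\mathbb R$. Otherwise $g(\lambda^*)<0$. This proves the first statement.

For the second, replace type $1$ by $r$ copies of itself and subtract $(r-1)R_1$ from type pro. The total reward is unchanged. Since the reason for type $1$ was zero, the instance stays clean and keeps its MSX. The weights $\lambda_1,\dots,\lambda_r$ now act as the single weight $\sum_c\lambda_c-(r-1)$.

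If the formula is unsatisfiable, then $\{\mathrm{pro}\}$ is robust, because $g>0$ on $\mathbb R$ and lowering the weight of con only helps $a_1$. If it is satisfiable, lowering any one $\lambda_c$ to $\lambda^*$ reverses the preference. Every robust set must then contain all $r$ copies. ∎

**Related Work.** Hardness is known for minimax regret under uncertain rewards [19]. It is also known for robust regret and for the safety of set-valued policies under uncertain transitions [6; 17]. Those reductions use a number of uncertain parameters that grows with the instance, whereas Theorem 4 needs one reward weight. The closest one-parameter result we know is that of Disser and Skutella [4], who show that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. Their construction relies on arc capacities, which an unconstrained MDP does not have.

## 6 Summary

An MSX guarantees a preference while the agent's later behavior is held fixed. When one set of types passes the MSX test at every decision, the guarantee extends to the retrained agent. For a single decision it can fail, even if every omitted reason is zero. For a fixed number $r$ of omitted types and normalized rewards, checking at margin $\tau$ takes time $\tau^{-r/2}\mathrm{poly}(N)$, and under SETH this exponent is optimal already in deterministic MDPs. In stochastic MDPs, exact checking is coNP-complete with one omitted type. These are worst-case results, and they leave open how often the inexpensive test $J>0$ succeeds in environments of practical interest.

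## References

[1] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[2] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In *ITCS*, 2016.

[3] P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[4] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935.

[5] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[6] K. Engelen, S. Junges, G. A. Pérez, and M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

[7] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019. arXiv:1811.05115.

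[8] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[9] Z. Juozapaitis, A. Koul, A. Fern, M. Erwig, and F. Doshi-Velez. Explainable reinforcement learning via reward decomposition. In *IJCAI Workshop on Explainable Artificial Intelligence*, 2019.

[10] O. Khan, P. Poupart, and J. Black. Minimal sufficient explanations for factored Markov decision processes. In *ICAPS*, 2009.

[11] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 71, 2005.

[12] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

[13] Z. Lin, K.-H. Lam, and A. Fern. Contrastive explanations for reinforcement learning via embedded self predictions. In *ICLR*, 2021. arXiv:2010.05180.

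[14] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63, 2001.

[15] A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. In *ICML*, 2000.

[16] A. Shih, A. Choi, and A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*, 2018.

[17] Z. H. Song and W. Marrero. Flexible near optimal policies under model uncertainty. arXiv:2611.38300, 2026.

[18] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[19] H. Xu and S. Mannor. Parametric regret in uncertain Markov decision processes. In *IEEE Conference on Decision and Control*, 2009.

[20] L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In *ICML*, 2018.
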